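\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,mathrsfs,enumitem}
\usepackage[margin=1.2in]{geometry}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newenvironment{proof}[1][Proof]{\medskip\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{Establishing $m$th-degree Inverse Stochastic Dominance:\\ An Instance-Optimal Nonparametric Test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when a sample can establish inverse stochastic dominance, and how large the sample must be. Upward dominance cannot be established at any degree or sample size. Downward dominance can, with no inequality left out. Given a bound on a moment of order greater than one, we construct a test of nondominance that has correct level in finite samples. At every pair of distributions that meets the bound with a fixed margin, the test needs at most a constant multiple of the observations required by the best test designed for that pair. The constant depends on neither the pair nor the degree. No test of the null of dominance has this property. Inverting our test gives a confidence bound for the least degree at which two distributions can be ranked, and we derive its root-$n$ limit without assuming densities or finite variances.
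\end{abstract}

\section{Introduction}

Second-degree dominance leaves many pairs of income distributions unranked. Aaberge, Havnes and Mogstad (2021) resolve such comparisons with two nested sequences of criteria, upward and downward inverse stochastic dominance (ISD), which build on Muliere and Scarsini (1989). A higher degree corresponds to a smaller family of social planners. The applied researcher therefore wants to know whether one distribution dominates another, and at how low a degree. Andreoli (2018) studies inference on ISD at finitely many abscissae. Jiang, Sun and Hu (2023) treat the whole curve with a bootstrap test whose null hypothesis is dominance. Song and Sun (2023) give confidence intervals for coefficients of almost dominance.

A test of the null of dominance can refute a ranking but cannot establish one. For that purpose the null must be nondominance, as in Kaur, Prakasa Rao and Singh (1994). Davidson and Duclos (2013) show that for ordinary stochastic dominance between continuous distributions this null cannot be rejected, because of the tails. They therefore restrict the comparison to a range chosen by the researcher. Arnold, Choe, Scarsini and Tsetlin (2026) meet the same obstacle in sequential testing. After such a restriction, the conclusion no longer covers the family of planners that motivated the criterion.

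This paper treats the unrestricted problem for ISD. We first show that a rank-dependent criterion can be established at some pair of distributions if and only if its planners stay away from maximin (Proposition \ref{p.possible}). Upward ISD fails this condition at every degree, and downward ISD satisfies it at every degree above two. We then construct a test of downward nondominance for $m\ge3$ with finite sample level $\alpha$ (Proposition \ref{p.level}). Our main result, Proposition \ref{p.opt}, is that this single test is optimal at each pair of distributions separately. If any valid test establishes dominance at a given pair with $n_0$ observations, ours does so with $Cn_0$. The result covers atoms, gaps in the support, infinite variances and arbitrary contact sets, and it loses no logarithmic factor. Proposition \ref{p.contrast} shows that the corresponding statement for the null of dominance is false. Finally, Proposition \ref{p.degree} gives the limit law of a confidence bound for the least degree, and shows that the bound is efficient when the curves touch at one point.

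Several ingredients come from earlier work. The test is an intersection-union test (Berger, 1982) of the minimum-$t$ form used by Kaur et al.\ (1994). The impossibility argument is a contamination argument in the manner of Bahadur and Savage (1956). For a mean, finite sample validity has been combined with asymptotic efficiency by Romano and Wolf (2000), Austern and Mackey (2022), and Ramdas and Martinez-Taboada (2026). We extend this to nonlinear welfare functions using an inequality of Chen and Shao (2007). Optimality at each instance is studied for identity testing by Valiant and Valiant (2017). Our lower bound combines the mixture method (Ingster and Suslina, 2003) with the discretization of quasi-concave functions from interpolation theory (Brudnyi and Krugljak, 1991).

\emph{\textbf{Notation.}} For $j=1,2$, the income $X^j\ge0$ has CDF $F_j$, survival function $S_j=1-F_j$, quantile function $Q_j$ and mean $\mu_j$. We write $P_jf=Ef(X^j)$, and hats denote sample versions. The symbols $\wedge$ and $\vee$ denote minimum and maximum, $x_+=x\vee0$, and $\leadsto$ denotes weak convergence. The standard normal CDF and density are $\Phi$ and $\varphi$. We fix $\alpha\in(0,1/2)$ and put $z=\Phi^{-1}(1-\alpha)$.

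\section{Hypotheses of Nondominance}

Our only restriction on the distributions is a moment bound.

\begin{assumption}\label{a.dist}
For known $\gamma\in(1,\infty]$ and $B>0$, the pair $(F_1,F_2)$ belongs to the set $\mathscr P(B)$ of pairs of distributions on $[0,\infty)$ with $\Vert X^j\Vert_\gamma\le B$ for $j=1,2$.
\end{assumption}

Some bound of this kind is needed. Without one, an undetectably small mass could be moved far enough out to give $F_2$ the larger mean, which rules out downward dominance of $F_1$.

\begin{assumption}\label{a.data}
We observe i.i.d.\ samples of sizes $n_1$ and $n_2$ from $F_1$ and $F_2$. They are either (i) independent samples or (ii) i.i.d.\ matched pairs with an arbitrary copula. We write $n=n_1\wedge n_2$.
\end{assumption}

We allow the degree $m$ to be real. Up to positive constants, the curves of Aaberge et al.\ (2021) are
\[
\Lambda_j^m(p)=\int_0^p(p-t)^{m-2}Q_j(t)\dd t,\qquad
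\tilde\Lambda_j^m(p)=(1-p)^{m-2}\mu_j-\int_p^1(t-p)^{m-2}Q_j(t)\dd t .
\]

\begin{definition}
$F_1$ dominates $F_2$ upward at degree $m\ge2$ if $\Lambda_1^m\ge\Lambda_2^m$ on $[0,1]$. It dominates $F_2$ downward at degree $m>2$ if $\tilde\Lambda_1^m\ge\tilde\Lambda_2^m$ on $[0,1]$.
\end{definition}

Both criteria require unanimity among rank-dependent planners. A \emph{weight} is a bounded nondecreasing function $v:[0,1]\to[0,\infty)$ with positive integral. Here $v(s)$ is the weight of a person who has a fraction $s$ of the population above her. With $g_v(s)=\int_0^sv$, welfare is
\[
W_v(F_j)=\int_0^1v(s)Q_j(1-s)\dd s=\int_0^\infty g_v(S_j(x))\dd x .
\]
Upward dominance uses the weights $(s-1+p)^{m-2}1\{s>1-p\}$ for $0<p\le1$. Downward dominance uses
\begin{equation}\label{e.v}
v_{m,q}(s)=1-(1-s/q)_+^{m-2}\quad(0<q\le1),\qquad v_{m,0}\equiv1,
\end{equation}
because $\tilde\Lambda_j^m(1-q)=q^{m-2}W_{v_{m,q}}(F_j)$. The inequality at $q=0$ follows from the others by continuity. For a family $\mathcal V$ of weights, our hypotheses are
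\begin{align*}
\mathrm H_0&:W_v(F_1)<W_v(F_2)\text{ for some }v\in\mathcal V,\\
\mathrm H_1&:W_v(F_1)\ge W_v(F_2)\text{ for all }v\in\mathcal V.
\end{align*}
The \emph{size} of a test is the supremum of its rejection probability over the pairs in $\mathscr P(B)$ that satisfy its null. The test has \emph{level} $\alpha$ if its size is at most $\alpha$. Whether $\mathrm H_1$ can be established depends on the share of weight that a planner may give to a vanishingly small poorest group,
\[
\theta(\mathcal V)=\lim_{\varepsilon\downarrow0}\ \sup_{v\in\mathcal V}\frac{\int_{1-\varepsilon}^1v}{\int_0^1v}.
\]

\begin{proposition}\label{p.possible}
Suppose that Assumptions \ref{a.dist} and \ref{a.data}(i) hold.
\begin{enumerate}[label=(\roman*)]
\item If $\theta(\mathcal V)=1$, then for all $n_1,n_2$, no test of $\mathrm H_0$ has power above its size at any pair in $\mathscr P(B/2)$ with $F_2(0)=0$.
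\item If $\theta(\mathcal V)<1$, there are level $\alpha$ tests whose power tends to one at some such pair as $n\to\infty$. If $\theta(\mathcal V)=0$, their power tends to one whenever $\inf_{v\in\mathcal V}\{W_v(F_1)-W_v(F_2)\}/\int_0^1v>0$.
\end{enumerate}
\end{proposition}

Upward dominance of every degree has $\theta=1$. Downward dominance of degree $m>2$ has $\theta=0$, since $v_{m,q}\le1$ and $\int_0^1v_{m,q}=1-q/(m-1)$. The curves $\tilde\Lambda_1^m$ and $\tilde\Lambda_2^m$ always meet at $p=1$, but this contact comes only from the factor $q^{m-2}$.

From now on we consider downward dominance with $m\ge3$. Put
\[
\Delta_m(q)=W_{v_{m,q}}(F_1)-W_{v_{m,q}}(F_2),
\]
which is continuous in $(m,q)$. Let $\mathrm H_0^m$ be the hypothesis that $\Delta_m(q)<0$ for some $q\in[0,1]$. We use the known nesting of the criteria in the following form.

\begin{lemma}\label{l.beta}
If $3\le m<m'$ and $Y\sim\mathrm{Beta}(m-1,m'-m)$, then $v_{m',q}=E[v_{m,qY}]$.
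\end{lemma}

Define the \emph{least degree} $m^*=\inf\{m\ge3:\Delta_m\ge0\text{ on }[0,1]\}$, with $\inf\varnothing=\infty$. By Lemma \ref{l.beta} and continuity, $\mathrm H_0^m$ holds exactly when $m<m^*$.

\section{Test Formulation}

Let $b=Bn^{1/\gamma}$. For $v=v_{m,q}$ define
\begin{gather*}
\hat\Delta_m(q)=\int_0^b\{g_v(\hat S_1(x))-g_v(\hat S_2(x))\}\dd x,\qquad
\hat\psi_j(x)=\int_0^{x\wedge b}v(\hat S_j(y))\dd y,\\
\hat\rho_m(q)=\frac1n\sum_{j=1}^2\int_0^bv\big(\hat S_j(x)\vee n^{-1}\big)\dd x .
\end{gather*}
Each integral is a finite sum over the spacings of the data. For a pair of functions $f=(f_1,f_2)$, let
\[
\widehat{\mathrm{se}}(f)^2=\sum_{j=1}^2\frac{\widehat{Var}(f_j(X^j))}{n_j}
\qquad\text{or}\qquad
\widehat{\mathrm{se}}(f)^2=\frac{\widehat{Var}(f_1(X^1)-f_2(X^2))}{n}
\]
for independent samples and matched pairs, respectively. The variances are those of the empirical distributions. Put $\hat\omega_m(q)=\widehat{\mathrm{se}}(\hat\psi)$. For a constant $K\ge0$, the decision rule is
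\begin{equation}\label{e.rule}
\text{Reject }\mathrm H_0^m\text{ if }\ D_m(q):=\hat\Delta_m(q)-z\hat\omega_m(q)-K\hat\rho_m(q)>0\ \text{ for all }q\in[0,1].
\end{equation}
With $K=0$ this is a minimum-$t$ test with a normal critical value. Let $\hat m$ be the infimum of the degrees $m\ge3$ at which \eqref{e.rule} rejects.

\subsection{Finite Sample Properties of the Test}

Define the constants
\begin{equation}\label{e.K}
c=3+2z,\quad c'=6.1+10c,\quad \kappa=\frac1\alpha\left\{\frac{c'}{\varphi(z+1)}+2c\right\},\quad K_\alpha=\frac{(\kappa+c+1)^2}{4}.
\end{equation}
The next lemma shows that the single term $K\hat\rho_m$ absorbs the truncation bias, the nonlinearity of welfare, the estimation of the variance and the error of the normal approximation.

\begin{lemma}\label{l.one}
Under Assumptions \ref{a.dist} and \ref{a.data}, if $K\ge K_\alpha$, then $\PP(D_m(q)>\Delta_m(q))\le\alpha$ for all sample sizes, all $m\ge3$ and all $q\in[0,1]$.
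\end{lemma}

\begin{proposition}\label{p.level}
Suppose that Assumptions \ref{a.dist} and \ref{a.data} hold.
\begin{enumerate}[label=(\roman*)]
\item If \eqref{e.rule} rejects at one degree, it rejects at every higher degree. If $K\ge K_\alpha$, then for all sample sizes the test has level $\alpha$ and $\PP(m^*\le\hat m)\ge1-\alpha$.
\item Let the samples be independent, $\gamma>2$ and $K\ge0$. Then the test has asymptotic level $\alpha$, uniformly over $m\ge3$ and over any subset of $\mathscr P(B)$ on which both variances $Var(\int_0^{X^j}S_j)$ are bounded away from zero.
\end{enumerate}
\end{proposition}

We now state the main result. The competing test may be randomized, and it may be designed with full knowledge of the pair at which power is evaluated.

\begin{proposition}\label{p.opt}
Let the samples be independent, $\beta\in(0,1-\alpha)$ and $K\ge0$. There is a constant $C$, depending only on $(\alpha,\beta,\gamma,K)$, such that the following holds for all $m\ge3$, all $(F_1,F_2)\in\mathscr P(B/2)$ and all $n_0\ge1$. If some level $\alpha$ test of $\mathrm H_0^m$ based on $n_0$ observations from each population has power at least $1-\beta$ at $(F_1,F_2)$, then so does the test \eqref{e.rule} whenever $n\ge Cn_0$.
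\end{proposition}

With $K=K_\alpha$, our test is itself one of the competitors. It therefore attains the smallest possible sample size at each pair, up to the factor $C$. The same holds for confidence bounds. If some upper bound for $m^*$ with coverage $1-\alpha$ is at most $m$ with probability $1-\beta$ after $n_0$ observations, then so is $\hat m$ after $Cn_0$.

Dominance can be hard to establish for three reasons. One welfare difference may be small relative to its standard error. A group too small to be sampled may reverse a comparison. Or there may be so many nearly independent comparisons that one of them is likely to fail in the sample. The proof shows that these are the only reasons for which \eqref{e.rule} fails, and that each of them also defeats every other test.

The direction of the hypotheses matters. For the null of dominance, which is the hypothesis $\tilde{\mathrm H}_0$ of Jiang et al.\ (2023), no test is optimal in this sense.

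\begin{proposition}\label{p.contrast}
Let the samples be independent. Fix $m\ge3$, $\beta\in(0,1-\alpha)$, an integer $C\ge1$, and for each sample size a level $\alpha$ test of the null that $\Delta_m\ge0$ on $[0,1]$. Then there are $n_0$ and a pair in $\mathscr P(B/2)$ at which the given test with $Cn_0$ observations per sample has power below $1-\beta$, while another level $\alpha$ test with $n_0$ observations per sample has power above $1-\beta$.
\end{proposition}

\subsection{Asymptotic Properties of the Confidence Bound}

Let $T_n=n_1n_2/(n_1+n_2)$, and suppose that $n\to\infty$ with $n_1/(n_1+n_2)\to\lambda\in(0,1)$. When $3<m^*<\infty$, define
\[
\mathcal C=\{q:\Delta_{m^*}(q)=0\},\quad
\dot\Delta(q)=\frac{\partial\Delta_m(q)}{\partial m}\Big|_{m=m^*},\quad
\psi_{j,q}=\int_0^{X^j}v_{m^*,q}(S_j(y))\dd y .
\]
Let $\mathbb G$ be the centered Gaussian process on $(0,1]$ with covariance
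\[
(1-\lambda)Cov(\psi_{1,q},\psi_{1,q'})+\lambda\, Cov(\psi_{2,q},\psi_{2,q'}),
\]
and let $\nu(q)$ be its standard deviation.

\begin{proposition}\label{p.degree}
Let the samples be independent, $K\ge0$, $(F_1,F_2)\in\mathscr P(B/2)$, $\mu_1>\mu_2$ and $m^*>3$.
\begin{enumerate}[label=(\roman*)]
\item The least degree is finite, $\mathcal C$ is a nonempty compact subset of $(0,1]$, $\dot\Delta>0$ on $\mathcal C$, and
\[
T_n^{1/2}(\hat m-m^*)\leadsto\max_{q\in\mathcal C}\frac{z\nu(q)-\mathbb G(q)}{\dot\Delta(q)} .
\]
\item Suppose that $\mathcal C=\{q\}$ and $\nu(q)>0$. If $\tilde m$ is any upper confidence bound for $m^*$ with coverage at least $1-\alpha$ on $\mathscr P(B)$, then for every $t>0$,
\[
\limsup\PP\big(\tilde m\le m^*+tT_n^{-1/2}\big)\le\Phi\left(\frac{t\dot\Delta(q)}{\nu(q)}-z\right)=\lim\PP\big(\hat m\le m^*+tT_n^{-1/2}\big).
\]
\end{enumerate}
\end{proposition}

The inequality $\dot\Delta>0$ is a conclusion, so no transversality assumption is needed. The limit does not involve $B$, $\gamma$ or $K$.

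\section{Implications for Empirical Applications}

A common rule declares a ranking when dominance is rejected in one direction and not in the other. Jiang et al.\ (2023) use it to rank United Kingdom income distributions, and their upward and downward tables are much alike. Our results separate the two cases. By Proposition \ref{p.possible}(i), any rule that declares an upward ranking with high probability at some pair does so with almost the same probability at a pair where the ranking is false. This does not affect the validity of their test for the null of dominance. A downward ranking, in contrast, can be reported with a controlled error probability, together with the bound $\hat m$.

We have not optimized the constants, and $K_\alpha$ is far too large for applied use. Its role is to show that finite sample validity, optimality at each pair and asymptotic efficiency can hold together. In applications we suggest $K=0$. This choice retains Propositions \ref{p.opt} and \ref{p.degree}, and it has the asymptotic level stated in Proposition \ref{p.level}(ii). We report no simulations, and we leave optimality for matched pairs open.

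\section{Proofs of Results}

\begin{proof}[Proof of Proposition \ref{p.possible}]
Normalize $\int_0^1v=1$, so that $g_v(s)\le s$ by convexity.

(i) For small $\varepsilon>0$, let $G_1$ be the mixture of $F_1$ and a point mass at zero with weights $1-\varepsilon$ and $\varepsilon$. Let $G_2$ be the law of $X^2\vee\varepsilon$. Then $(G_1,G_2)\in\mathscr P(B)$, $W_v(G_2)\ge\varepsilon$, and
\[
W_v(G_1)\le Bv(1-\varepsilon)\le\frac{2B}{\varepsilon}\int_0^{1-\varepsilon/2}v .
\]
Since $\theta(\mathcal V)=1$, the last integral can be made arbitrarily small, so $(G_1,G_2)$ satisfies $\mathrm H_0$. The total variation distance between the laws of the data under the two pairs is at most $n_1\varepsilon+n_2F_2(\varepsilon)$. Let $\varepsilon\downarrow0$.

(ii) Put $\varepsilon_n=\{\log(2/\alpha)/(2n)\}^{1/2}$ and
\[
\underline S=(\hat S_1-\varepsilon_n)_+,\qquad \overline S(x)=\min\{\hat S_2(x)+\varepsilon_n,\ (B/x)^{\gamma\wedge2},\ 1\}.
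\]
A one-sided uniform deviation of $\hat S_j$ larger than $\varepsilon_n$ has probability at most $e^{-2n\varepsilon_n^2}$ (Massart, 1990). Hence $\underline S\le S_1$ and $\overline S\ge S_2$ with probability at least $1-\alpha$. The test that rejects when $\int g_v(\underline S)\ge\int g_v(\overline S)$ for all $v\in\mathcal V$ thus has level $\alpha$. Almost surely, $\underline S\to S_1$ and $\overline S\to S_2$, both uniformly and in $L^1$.

If $\theta<1$, take point masses at $B/2$ and at some $a\in(0,(1-\theta)B/2)$. Then $\inf_v\int g_v(\underline S)\to(1-\theta)B/2$ and $\int g_v(\overline S)\le\int\overline S\to a$, so the test eventually rejects. If $\theta=0$, the convex functions $g_v$ are equicontinuous. The two integrals then converge to $W_v(F_1)$ and $W_v(F_2)$ uniformly in $v$: equicontinuity handles bounded intervals, and $g_v(s)\le s$ handles the tails.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l.beta}]
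For $u\in[0,1)$, the substitution $y=u+(1-u)t$ gives
\[
\int_u^1(y-u)^{m-2}(1-y)^{m'-m-1}\dd y=(1-u)^{m'-2}\int_0^1t^{m-2}(1-t)^{m'-m-1}\dd t .
\]
Thus $E(1-u/Y)_+^{m-2}=(1-u)_+^{m'-2}$ for all $u\ge0$. Take $u=s/q$. The case $q=0$ is trivial.
\end{proof}

Below we often use that, for $m\ge3$, the weight $v=v_{m,q}$ is concave and nondecreasing with $v(1)=1$. In particular, $v(s)/s$ is nonincreasing and $s\le v(s)\le1$.

\begin{proof}[Proof of Lemma \ref{l.one}]
We drop $m$ and $q$ from the notation and write $\bar s=s\vee n^{-1}$. If $u\vee s<1/n$, then $|v(u)-v(s)|\le v(\bar s)$. Otherwise
\begin{equation}\label{e.lip}
|v(u)-v(s)|\le\frac{v(u\vee s)}{u\vee s}|u-s|\le\frac{v(\bar s)}{\bar s}|u-s| .
\end{equation}
Put $Z_j=n^{1/2}(\hat S_j-S_j)/\bar S_j^{1/2}$, so that $\hat S_j\le\bar S_j(1+|Z_j|)$. The two bounds, together with $|Z|(1+|Z|)^{1/2}\le1+Z^2$, give
\begin{gather}
0\le g_v(\hat S_j)-g_v(S_j)-v(S_j)(\hat S_j-S_j)\le n^{-1}v(\bar S_j)(1+Z_j^2),\label{e.rem}\\
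|v(\hat S_j)-v(S_j)|\,\hat S_j^{1/2}\le n^{-1/2}v(\bar S_j)(1+Z_j^2).\label{e.sd}
\end{gather}
Let $\rho=n^{-1}\sum_j\int_0^bv(\bar S_j)>0$. Let $\pi$ be the probability measure on $\{1,2\}\times[0,b]$ with density $v(\bar S_j(x))/(n\rho)$, and put $\Xi=\int Z^2\dd\pi$. Then $E\Xi\le1$.

\emph{Step 1: expansion.} Define $\psi_j$ as $\hat\psi_j$ with $S_j$ in place of $\hat S_j$. Write
\[
(\hat P_1-P_1)\psi_1-(\hat P_2-P_2)\psi_2=\sum_i\zeta_i,
\]
where $i$ runs over the independent sampling units, which are observations or pairs. Then $E\zeta_i=0$ and $|\zeta_i|\le\rho$. Put $\omega^2=\sum_iE\zeta_i^2$. For $x\ge b$ we have $S_j(x)\le1/n$, and $\int_b^\infty S_j\le b/n$. Hence $0\le\int_b^\infty g_v(S_j)\le bv(1/n)/n\le\rho/2$. With \eqref{e.rem}, this gives
\begin{equation}\label{e.exp}
\Big|\hat\Delta-\Delta-\sum_i\zeta_i\Big|\le2\rho(1+\Xi).
\end{equation}

\emph{Step 2: the standard error and the offset.} The map $\widehat{\mathrm{se}}$ is a seminorm, bounded by $n^{-1/2}$ times the sum of the two empirical standard deviations. Minkowski's inequality and \eqref{e.sd} give $\widehat{\mathrm{se}}(\hat\psi-\psi)\le\rho(1+\Xi)$. Centering at population means instead of sample means gives
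\[
\Big|\widehat{\mathrm{se}}(\psi)-\Big(\sum_i\zeta_i^2\Big)^{1/2}\Big|\le n^{-1/2}\sum_j|(\hat P_j-P_j)\psi_j|\le\rho\int|Z|\dd\pi\le\frac\rho2(1+\Xi).
\]
Let $U=\sum_i(\zeta_i^2-E\zeta_i^2)/(\omega\rho)$, with $U=0$ if $\omega=0$. Then $EU^2\le1$ and $|(\sum_i\zeta_i^2)^{1/2}-\omega|\le\rho|U|$. With $\Gamma=\Xi+U^2$ we obtain
\begin{equation}\label{e.se}
|\hat\omega-\omega|\le2\rho(1+\Gamma),\qquad E\Gamma\le2 .
\end{equation}
Next, $\bar S_j\le(\hat S_j\vee n^{-1})+\bar S_j/2+Z_j^2/(2n)$, so $\hat S_j\vee n^{-1}\ge\bar S_j/(2+Z_j^2)$. Concavity of $v$ and Jensen's inequality give $\hat\rho\ge\rho/(2+\Gamma)$. Therefore $K\hat\rho\ge\rho(2K^{1/2}-2-\Gamma)$. By \eqref{e.K}, \eqref{e.exp} and \eqref{e.se}, the event $D>\Delta$ implies
\begin{equation}\label{e.event}
\sum_i\zeta_i+c\rho\Gamma>z\omega+\kappa\rho .
\end{equation}

\emph{Step 3: the probability of \eqref{e.event}.} Let $\delta=\rho/\omega\in(0,\infty]$ and $\delta_0=\varphi(z+1)/c'<1$. If $\delta>\delta_0$, Markov's inequality bounds the probability by $(1/\delta_0+2c)/\kappa=\alpha$.

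Suppose that $\delta\le\delta_0$. We use the following case of Theorem 2.1 of Chen and Shao (2007). Let $T=\sum_i\xi_i$ have unit variance, where $\xi_i$ is a centered function of the $i$th independent unit. Let $H$ be a statistic, and let $H_i$ be a statistic that does not involve unit $i$. Then
\[
\sup_x|\PP(T+H\le x)-\Phi(x)|\le6.1\sum_iE|\xi_i|^3+E|TH|+\sum_iE|\xi_i(H-H_i)| .
\]
Take $\xi_i=\zeta_i/\omega$ and $H=c\delta\Gamma$, so that $\sum_iE|\xi_i|^3\le\delta$. We have $\Gamma=\Vert\sum_iV_i\Vert^2$, where $V_i\in L^2(\pi)\oplus\mathbb R$ is the contribution of unit $i$ to $(Z,U)$. The $V_i$ are independent and centered, $\Vert V_i\Vert^2\le1+\delta^2\le2$, and the numbers $a_i^2=E\Vert V_i\Vert^2$ sum to at most $2$. Thus
\[
E\Gamma^2\le3\Big(\sum_ia_i^2\Big)^2+\sum_iE\Vert V_i\Vert^4\le16,
\]
and $E|T\Gamma|\le4$. For $\Gamma_i=\Vert\sum_{l\ne i}V_l\Vert^2$, the difference $\Gamma-\Gamma_i=2\langle V_i,\sum_{l\ne i}V_l\rangle+\Vert V_i\Vert^2$ has $L^2$ norm at most $3\sqrt2a_i$. Hence $\sum_iE|\xi_i(\Gamma-\Gamma_i)|\le6$. With $H_i=c\delta\Gamma_i$, the probability of \eqref{e.event} is at most
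\[
1-\Phi(z+\kappa\delta)+c'\delta\le\alpha-\varphi(z+1)\min\{\kappa\delta,1\}+c'\delta\le\alpha .
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{p.level}]
(i) The statistics $\hat\Delta$ and $\hat\rho$ are linear in the weight, and $\hat\omega$ is convex in it. Lemma \ref{l.beta} gives $D_{m'}(q)\ge E_Y[D_m(qY)]$, which proves the first claim. The level follows from Lemma \ref{l.one} at a point with $\Delta_m(q)<0$. The event $\hat m<m^*$ is the increasing union of the rejection events at degrees $m<m^*$, so its probability is at most $\alpha$.

(ii) Since $v(s)\ge s$ and the indicators $1\{X^j>x\}$ are nonnegatively correlated, $\mathrm{sd}(\psi_j(X^j))\ge\mathrm{sd}(\int_0^{X^j}S_j)-b/n$. Also $\rho\le2b/n=o(n^{-1/2})$. Hence $\delta\to0$ uniformly. By \eqref{e.exp}, \eqref{e.se} and the Berry--Esseen theorem, $(\hat\Delta-\Delta)/\hat\omega$ is asymptotically standard normal, uniformly in $m$, $q$ and the pair. Apply this at a point with $\Delta_m(q)<0$.
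\end{proof}

We prepare for Proposition \ref{p.opt} with three lemmas. Fix $m\ge3$ and a pair in $\mathscr P(B/2)$, let the samples be independent, and write $v_q=v_{m,q}$. Let $L\ge1$ be a constant with $r=L/n\le1/4$. Put
\[
J_j=\{x\ge0:r\le S_j(x)\le1-r\}\subset[0,b].
\]
For a bounded Borel function $u\ge0$ on $[0,1]$, define
\[
f_j[u](x)=\int_{J_j}u(S_j(y))1\{x>y\}\dd y,\qquad \ell(u)=\sum_j\int_{J_j}u(S_j(y))\dd y .
\]
Thus $0\le f_j[u]\le\ell(u)$. With $\mathcal K(s,s')=(s\wedge s')\{1-(s\vee s')\}$, let
\begin{align*}
\langle u,u'\rangle&=\sum_jCov\big(f_j[u](X^j),f_j[u'](X^j)\big)\\
&=\sum_j\int_{J_j}\int_{J_j}u(S_j(x))u'(S_j(y))\mathcal K(S_j(x),S_j(y))\dd x\dd y .
\end{align*}
The associated seminorm $\Vert u\Vert$ is monotone in $u\ge0$ because $\mathcal K\ge0$. We need two inequalities. First, if $0<a\le1/2$ and $u$ vanishes outside $[a,1-a]$, then
\begin{equation}\label{e.len}
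\ell(u)\le3a^{-1/2}\Vert u\Vert .
\end{equation}
Indeed, $\mathcal K\ge a/2$ on $[a,1/2]^2$ and on $[1/2,1-a]^2$. Splitting $\ell(u)$ by sample and by half gives $\Vert u\Vert^2\ge a\ell(u)^2/8$. Second, let $0<a'\le a\wedge\frac12$. If $u$ vanishes below $a$ and $u'$ vanishes above $a'$, then
\begin{equation}\label{e.cor}
\langle u,u'\rangle\le(2a'/a)^{1/2}\Vert u\Vert\Vert u'\Vert .
\end{equation}
Indeed, the $j$th term of $\langle u,u'\rangle$ equals $\int_{J_j}u(S_j)F_j\cdot\int_{J_j}u'(S_j)S_j$. Now use $\mathcal K(s,s')\ge a(1-s)(1-s')$ on $[a,1]^2$, $\mathcal K(s,s')\ge ss'/(2a')$ on $[0,a']^2$, and the Cauchy--Schwarz inequality in $j$.

Put $\sigma(q)=\Vert v_q\Vert$. Either $\sigma\equiv0$ or $\sigma>0$ on $[0,1]$. The first lemma divides the comparisons into blocks that are simple internally and nearly uncorrelated when far apart.

\begin{lemma}\label{l.blocks}
Suppose that $\sigma>0$. There are points $1=q_0>\dots>q_{\bar k+1}=0$ such that the following hold, with $\mathcal B_k=[q_{k+1},q_k]$, $d_k=k\wedge(\bar k-k)$ and an absolute constant $C_0$.
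\begin{enumerate}[label=(\roman*)]
\item On each $\mathcal B_k$ there is a continuous $w>0$ such that $1\le w\sigma\le2$ and the family $w(q)v_q$ is pointwise monotone in $q$.
\item For any points $p_k\in\mathcal B_k$ and every $k$, $\sum_{k'}\langle v_{p_k},v_{p_{k'}}\rangle/\{\sigma(p_k)\sigma(p_{k'})\}\le C_0$.
\item For $q\in\mathcal B_k$, $\ell(v_q)\le C_0r^{-1/2}2^{-d_k/2}\sigma(q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{e.v} and concavity, $v_q$ is nonincreasing in $q$ and $qv_q$ is nondecreasing in $q$. The same then holds for $\sigma(q)$ and $q\sigma(q)$. Also, $\sigma$ is continuous on $[0,1]$ and constant on $[0,r]$. Given $q_k$, stop and set $\bar k=k$ if $\sigma(0)<2\sigma(q_k)$. Otherwise let $q_{k+1}>0$ be the largest number with
\begin{equation}\label{e.disc}
\sigma(q_{k+1})\ge2\sigma(q_k),\qquad q_{k+1}\sigma(q_{k+1})\le q_k\sigma(q_k)/2 .
\end{equation}
Then $q_{k+1}\le q_k/4$, and one of the two inequalities is an equality. The construction stops because $\sigma$ is bounded. For (i), take $w=1/\sigma(q_k)$ on the last block and whenever the first inequality is an equality. Otherwise take $w(q)=2q/\{q_k\sigma(q_k)\}$.

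For $s,q>0$ and $\tau=q/(m-2)$, we have $1-e^{-s/\tau}\le v_q(s)\le s/\tau$. Hence
\begin{equation}\label{e.min}
\tfrac12\min\{s/\tau,1\}<v_q(s)\le\min\{s/\tau,1\}.
\end{equation}
Put $\tau_l=q_l/(m-2)$, $I_0=(\tau_1,1]$ and $I_l=(\tau_{l+1},\tau_l]$ for $1\le l\le\bar k$. We claim that
\begin{equation}\label{e.loc}
\Vert v_q1_{I_l}\Vert\le4\cdot2^{-|k-l|}\sigma(q),\qquad q\in\mathcal B_k .
\end{equation}
This is clear for $l=k$. If $l<k$, then $v_q\le2v_{q_{l+1}}$ on $I_l$ by \eqref{e.min}, and $\sigma(q_{l+1})\le2^{-(k-l-1)}\sigma(q)$ by \eqref{e.disc}. If $l>k$, then $v_q\le2(q_l/q)v_{q_l}$ on $I_l$, and $q_l\sigma(q_l)\le2^{-(l-k-1)}q\sigma(q)$. This proves \eqref{e.loc}.

For $l<l'$, apply \eqref{e.cor} with $a=\tau_{l+1}$ and $a'=\tau_{l'}\le4^{-(l'-l-1)}a$. Nonnegative functions supported on $I_l$ and $I_{l'}$ thus have correlation at most $3\cdot2^{-|l-l'|}$. The sum in (ii) is therefore at most
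\[
48\sum_{l,l',k'}2^{-|k-l|-|l-l'|-|l'-k'|}\le48\cdot27 .
\]

If $\tau_k\le r$, then \eqref{e.min} gives $\sigma(0)<2\sigma(q_k)$, so $k=\bar k$. It follows that $\tau_{l+1}\vee r\ge4^{\bar k-l-2}r$ for all $l$. Apply \eqref{e.len} to $v_q1_{I_l\cap[r,1-r]}$, with $a=r$ for $l=0$ and $a=\tau_{l+1}\vee r$ for $l\ge1$. By \eqref{e.loc},
\[
\ell(v_q)\le48\,r^{-1/2}\sigma(q)\Big\{2^{-k}+\sum_{l=1}^{\bar k}2^{-|k-l|-(\bar k-l)}\Big\}.
\]
The $l$th summand is at most $2^{-(\bar k-k)/2}2^{-|k-l|/2}$, which proves (iii).
\end{proof}

Let $x_j=Q_j(1/2)$, which is the length of $\{x\ge0:S_j(x)>1/2\}$. Define
\[
\mathbb L(q)=(\hat P_1-P_1)f_1[v_q]-(\hat P_2-P_2)f_2[v_q],\qquad R(q)=\frac{bv_q(1/n)+x_1+x_2}{n}.
\]

\begin{lemma}\label{l.margin}
There are constants $C_1=C_1(\alpha,\beta,K)$ and $A=A(\alpha,\beta,K,L)$ such that, with probability at least $1-\beta/2$,
\[
D_m(q)\ge\Delta_m(q)-|\mathbb L(q)|-C_1n^{-1/2}\sigma(q)-AR(q)\quad\text{for all }q\in[0,1].
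\]
\end{lemma}

\begin{proof}
Let $\pi_j=(S_j\wedge F_j)\vee n^{-1}$. For a uniform empirical CDF $\hat G$, the process $(\hat G(u)-u)/(1-u)$ is a martingale. Doob's inequality, applied to each tail, gives
\[
E\sup\{|\hat S_j(x)-S_j(x)|^2:\pi_j(x)\le a\}\le16a/n .
\]
Apply Markov's inequality on each set $\{2^i\le n\pi_j<2^{i+1}\}$, $i\ge0$, and on the whole line. For some $M=M(\beta)\ge1$, with probability at least $1-\beta/2$,
\[
|\hat S_j-S_j|\le M\min\{n^{-1}(n\pi_j)^{5/8},\ n^{-1/2}\}\le M\pi_j\quad\text{everywhere, for }j=1,2 .
\]
We work on this event. Split every integral over $[0,b]$ into the three regions below, using the triangle inequality for $\widehat{\mathrm{se}}$. The truncation bias is at most $R(q)$, as in the derivation of \eqref{e.exp}.

On $\{S_j<r\}$, both $S_j$ and $\hat S_j$ are at most $(1+M)L/n$. All values of $v_q$ that occur are at most $(1+M)Lv_q(1/n)$. The contributions to $|\hat\Delta_m-\Delta_m|$, $\hat\omega_m$ and $\hat\rho_m$ are therefore at most $bv_q(1/n)/n$ times a constant depending on $M$ and $L$.

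The set $\{S_j>1-r\}$ has length at most $x_j$, and there $F_j,\hat F_j\le(1+M)L/n$. Since $v_q\le1$, the three contributions are at most $x_j/n$ times such a constant.

On $J_j$ we have $\hat S_j\le(1+M)S_j$, $\hat F_j\le(1+M)F_j$ and $v_q(\hat S_j\vee n^{-1})\le(1+M)v_q(S_j)$. By the kernel formula for the variance, the sets $J_j$ contribute at most $(1+M)^2n^{-1/2}\sigma(q)$ to $\hat\omega_m$. By \eqref{e.rem}, they contribute $\mathbb L(q)$ plus a remainder to $\hat\Delta_m-\Delta_m$. This remainder and their contribution to $\hat\rho_m$ are each at most
\[
\frac{1+M}{n}\sum_j\int_{J_j}v_q(S_j)(1+Z_j^2)\dd x
\]
in absolute value. Where $S_j>1/2$ we have $Z_j^2\le2M^2$, which yields a multiple of $(x_1+x_2)/n$. Where $S_j\le1/2$ we have $Z_j^2\le M^2(nS_j)^{1/4}$. By \eqref{e.len}, the part of this region with $2^i\le nS_j<2^{i+1}$ yields at most $2^{-i/4}n^{-1/2}\sigma(q)$ times a constant depending only on $M$. Sum over $i\ge0$.
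\end{proof}

\begin{lemma}\label{l.fluct}
There is an absolute constant $C_2\ge1$ with the following property. Let $\sigma>0$ and $t\ge1$, and suppose that $t^{1/2}\ell(v_q)\le n^{1/2}\sigma(q)$ on $\mathcal B_k$. Then, with probability at least $1-2e^{-t}$, we have $|\mathbb L(q)|\le C_2(t/n)^{1/2}\sigma(q)$ for all $q\in\mathcal B_k$.
\end{lemma}

\begin{proof}
With $w$ from Lemma \ref{l.blocks}(i), consider the class
\[
\mathcal F_j=\{w(q)(f_j[v_q]-f_j[v_q](x_j)):q\in\mathcal B_k\}.
\]
It is separable by continuity in $q$. Its members have standard deviation at most $2$, median zero and oscillation at most $2(n/t)^{1/2}$. On each of $\{x\le x_j\}$ and $\{x>x_j\}$ the class is pointwise ordered, so its subgraphs are nested and have VC index at most $2$. The absolute value of an extreme member is an envelope. A mean and a median differ by at most one standard deviation, so this envelope has $L^2$ norm at most $2\sqrt2$.

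For a class of bounded VC index, the expected supremum of the empirical process is at most a constant times the $L^2$ norm of the envelope (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Hence $N_j=\sup_{f\in\mathcal F_j}|(\hat P_j-P_j)f|$ satisfies $EN_j\le C'n^{-1/2}$ with $C'$ absolute. For a separable class with standard deviations at most $\varsigma$ and oscillations at most $\varpi$, Bousquet's (2002) inequality gives
\[
N_j\le C''\{EN_j+\varsigma(t/n_j)^{1/2}+\varpi t/n_j\}
\]
with probability at least $1-e^{-t}$, where $C''$ is absolute. Finally, $|\mathbb L(q)|\le(N_1+N_2)/w(q)\le(N_1+N_2)\sigma(q)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p.opt}]
The competing test has power above $\alpha$, so $\Delta_m\ge0$ on $[0,1]$.

\emph{Step 1: constants.} Put $C_3=C_1+C_2$, which does not depend on $L$. Choose an integer $t_0\ge1$ with
\begin{equation}\label{e.t0}
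\sum_{t\ge t_0}2e^{-t}\big(2+e^{(t+1)/2}\big)\le\beta/2 .
\end{equation}
Choose $L\ge1$ with $L^{1/2}\ge4C_0C_3\sup_{d\ge0}(t_0+d)^{1/2}2^{-d/2}$. By Lemma \ref{l.blocks}(iii),
\begin{equation}\label{e.L}
4C_3t^{1/2}\ell(v_q)\le n^{1/2}\sigma(q)\qquad\text{if }q\in\mathcal B_k\text{ and }t\le t_0+d_k .
\end{equation}
This choice fixes $A$. Next choose $L'\ge4$ with $(L')^{1-1/\gamma}>128A$, and put $\varepsilon=L'/n$. The constant $C$ is chosen last. Since $n\ge C$, we may assume that $r\le1/4$ and $\varepsilon\le1/8$. If $\sigma\equiv0$, then $\mathbb L\equiv0$. In that case we use the single block $[0,1]$ with $d_0=0$, and we take $h_j=0$ below.

For an integer $t\ge t_0$, call $\mathcal B_k$ \emph{$t$-critical} if $t\le t_0+d_k$ and some $q\in\mathcal B_k$ satisfies
\begin{equation}\label{e.crit}
\Delta_m(q)\le C_3(t/n)^{1/2}\sigma(q)+AR(q).
\end{equation}

\emph{Step 2: each critical block yields a null pair.} Let $q$ be such a point in a $t$-critical block, and write $v=v_q$. Define
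\[
h_j=(-1)^j\,2C_3(t/n)^{1/2}\,\frac{f_j[v]-P_jf_j[v]}{\sigma(q)},\qquad \mathrm d\tilde F_j=(1+h_j)\,\mathrm dF_j .
\]
By \eqref{e.L}, $|h_j|\le1/2$. We have $\tilde S_j(x)-S_j(x)=Cov(h_j(X^j),1\{X^j>x\})$. Since $f_j[v]$ is nondecreasing, $S_1/2\le\tilde S_1\le S_1$ and $\tilde S_2\ge S_2$. Hence
\[
g_v(S_1)-g_v(\tilde S_1)\ge\tfrac12v(S_1)(S_1-\tilde S_1)\ge0,\qquad
g_v(\tilde S_2)-g_v(S_2)\ge v(S_2)(\tilde S_2-S_2)\ge0 .
\]
Integrating over $J_1$ and $J_2$ shows that passing to $(\tilde F_1,\tilde F_2)$ lowers the welfare difference by at least $C_3(t/n)^{1/2}\sigma(q)$.

Now let $y=B(4\varepsilon)^{-1/\gamma}$. Obtain $G_1$ by replacing a draw from $\tilde F_1$ with $0$, with probability $\varepsilon$. Obtain $G_2$ by replacing a draw $X$ from $\tilde F_2$ with $X\vee y$, with probability $\varepsilon$. For finite $\gamma$, both $\gamma$th moments are at most $\frac32(B/2)^\gamma+\varepsilon y^\gamma\le B^\gamma$. For $\gamma=\infty$, both supports lie in $[0,B]$. So $(G_1,G_2)\in\mathscr P(B)$.

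By convexity, $W_v(G_1)\le(1-\varepsilon)W_v(\tilde F_1)$. Concavity of $v$ gives $g_v(s/2)\ge g_v(s)/4$, so $W_v(\tilde F_1)\ge W_v(F_1)/4$. Also $W_v(F_1)\ge W_v(F_j)\ge g_v(1/2)x_j\ge x_j/8$ for $j=1,2$. Therefore
\[
W_v(\tilde F_1)-W_v(G_1)\ge L'(x_1+x_2)/(64n).
\]
For $x\in[3y/4,y)$, the moment bound gives $S_2(x)\le4\varepsilon\le1/2$, so $\tilde F_2(x)\ge1/4$. On this interval the survival function of $G_2$ exceeds $\tilde S_2$ by at least $\varepsilon/4\ge1/n$, and it is nowhere smaller than $\tilde S_2$. The function $g_v$ is superadditive, and $g_v(s)\ge sv(s)/2$. Thus
\[
W_v(G_2)-W_v(\tilde F_2)\ge\frac y4\cdot\frac\varepsilon8\,v(1/n)\ge\frac{(L')^{1-1/\gamma}}{128}\cdot\frac{bv(1/n)}{n}.
\]
The two replacements together lower the welfare difference by more than $AR(q)$. By \eqref{e.crit}, $(G_1,G_2)$ satisfies $\mathrm H_0^m$.

\emph{Step 3: there are few critical blocks.} Let $N(t)$ be the number of $t$-critical blocks, and suppose that $N(t)\ge1$. Carry out Step 2 for each of them, obtaining functions $h_{j,k}$ at points $p_k$. Let $c_{kk'}\in[0,1]$ be the correlation of $v_{p_k}$ and $v_{p_{k'}}$, taken to be zero if $\sigma\equiv0$. Put $\vartheta=4C_3^2n_0/n\le4C_3^2/C$. Consider $n_0$ observations from each member of a tilted pair $(\tilde F_1,\tilde F_2)$, with the block chosen uniformly at random. The chi-squared divergence of this mixture from the law of the data under $(F_1,F_2)$ is
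\begin{align*}
\chi^2&=\frac1{N(t)^2}\sum_{k,k'}\Big\{\prod_j(1+P_j[h_{j,k}h_{j,k'}])^{n_0}-1\Big\}\\
&\le\frac1{N(t)^2}\sum_{k,k'}\big(e^{\vartheta tc_{kk'}}-1\big)\le\frac{C_0(e^{\vartheta t}-1)}{N(t)} .
\end{align*}
The last step uses convexity of the exponential and Lemma \ref{l.blocks}(ii). Passing from a tilted pair to its null pair changes the law of the data by at most $2n_0\varepsilon\le2L'/C$ in total variation. The competing test rejects with probability at most $\alpha$ under each null pair, and at least $1-\beta$ under $(F_1,F_2)$. With $\eta=1-\alpha-\beta$, it follows that $\eta\le2L'/C+\frac12(\chi^2)^{1/2}$. If $C\ge4L'/\eta$, then
\[
N(t)\le C_0\eta^{-2}\vartheta t\,e^{\vartheta t}.
\]
We can therefore choose $C=C(\alpha,\beta,\gamma,K)$ so that $N(t_0)=0$ and $N(t)\le e^{t/2}$ for all $t\ge t_0$.

\emph{Step 4: power.} Let $t(k)$ be the largest integer $t\in[t_0,t_0+d_k]$ for which $\mathcal B_k$ is not $t$-critical. It exists because $N(t_0)=0$. If $t(k)=t$, then either $d_k=t-t_0$, which holds for at most two blocks, or $\mathcal B_k$ is $(t+1)$-critical. So at most $2+e^{(t+1)/2}$ blocks have $t(k)=t$. By \eqref{e.L}, Lemma \ref{l.fluct} applies to $\mathcal B_k$ with $t=t(k)$. By \eqref{e.t0}, its conclusion holds for all blocks at once with probability at least $1-\beta/2$. Combining this with Lemma \ref{l.margin}, we find that with probability at least $1-\beta$,
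\[
D_m(q)\ge\Delta_m(q)-C_3\{t(k)/n\}^{1/2}\sigma(q)-AR(q)>0
\]
for all $k$ and all $q\in\mathcal B_k$. On this event the test rejects.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p.contrast}]
Choose $u>0$ with $\Phi(u/\sqrt2-z)>1-\beta$, and an integer $N$ with $2(e^{Cu^2}-1)/N<(1-\alpha-\beta)^2$. For $a\in(0,1)$ and $U$ uniform on $(0,1)$, let $F$ be the law of
\[
X=\epsilon\sum_{l=1}^Na^{-l}1\{U<a^l\},
\]
where $\epsilon>0$ is small enough that $X\le B/2$. Its survival function $S$ equals $a^l$ on an interval of length $\epsilon a^{-l}$. For $k=1,\dots,N$, put
\[
\psi_k=\int_0^Xv_{m,a^k}(S(y))\dd y=\epsilon\sum_{l=1}^Nv_{m,a^k}(a^l)\,a^{-l}1\{U<a^l\}.
\]
The weight in the $l$th term is $1$ for $l\le k$, and at most $(m-2)a^{l-k}$ for $l>k$. As $a\to0$, the standard deviation of each term with $l\ne k$ is thus $O(a^{1/2})$ times that of the $k$th term. The correlations between distinct indicators also tend to zero. Fix $a$ so that the correlations between distinct $\psi_k$, which are nonnegative, are at most $1/N$.

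Let $\psi_k^\circ$ be the standardized version of $\psi_k$. For large $n_0$, define $\mathrm dF^{(k)}=(1-un_0^{-1/2}\psi_k^\circ)\,\mathrm dF$. Consider the test that rejects dominance if $-\hat\Delta_m>z\hat\omega_m+K_\alpha\hat\rho_m$ at $q=a^k$. It has level $\alpha$, by Lemma \ref{l.one} with the samples interchanged. At the pair $(F^{(k)},F)$ we have $\Delta_m(a^k)=-un_0^{-1/2}\mathrm{sd}(\psi_k)+O(1/n_0)$ and $\hat\rho_m(a^k)=O(1/n_0)$. By the multinomial central limit theorem, its power there tends to $\Phi(u/\sqrt2-z)>1-\beta$.

The pair $(F,F)$ satisfies the null. With $Cn_0$ observations per sample, the calculation in Step 3 above bounds the chi-squared divergence of the uniform mixture over the pairs $(F^{(k)},F)$ by $2(e^{Cu^2}-1)/N$. The average power of the given test over these pairs is therefore below $1-\beta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p.degree}]
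(i) As $m\to\infty$, $1\ge v_{m,q}\ge v_{m,1}\to1$ on $(0,1]$. Hence $\Delta_m\to\mu_1-\mu_2$ uniformly, and $m^*<\infty$. Since $|\Delta_m(q)-(\mu_1-\mu_2)|\le\int_{1-q}^1(Q_1+Q_2)$, there is $q_*\in(0,1)$ with $\Delta_m\ge(\mu_1-\mu_2)/2$ on $[0,q_*]$ for all $m\ge3$. By continuity and $m^*>3$, the set $\mathcal C$ is a nonempty compact subset of $(q_*,1]$. The derivative $\partial v_{m,q}(s)/\partial m$ is bounded and jointly continuous for $m\ge3$ and $q\ge q_*$, and so is $\partial\Delta_m(q)/\partial m$.

For $0<h\le1$, the $\mathrm{Beta}(m^*-1,h)$ density is at least $hy^{m^*-2}$. Since $\Delta_{m^*}\ge0$, Lemma \ref{l.beta} gives
\[
\Delta_{m^*+h}(q)=E[\Delta_{m^*}(qY)]\ge\frac{\mu_1-\mu_2}{2}\cdot\frac{q_*^{m^*-1}}{m^*-1}\,h .
\]
Thus $\dot\Delta>0$ on $\mathcal C$.

Fix $t\in\mathbb R$ and put $m_n=m^*+tT_n^{-1/2}$. Since $n_jS_j(b)\to0$, we may assume that no observation exceeds $b$. Uniformly in $m$ and $q$,
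\[
|\hat\Delta_m-\Delta_m|\le\sum_j\int|\hat S_j-S_j|,\qquad \hat\omega_m\le\sum_j(b\hat\mu_j/n)^{1/2},\qquad\hat\rho_m\le2b/n .
\]
All three bounds tend to zero in probability. So $D_{m_n}>0$ on $[0,q_*]$ with probability tending to one.

For $q\in[q_*,1]$, the weights $v_{m_n,q}$ vanish at zero and share a Lipschitz constant $H$. The remainder in the linear expansion of $\hat\Delta_{m_n}-\Delta_{m_n}$ is at most $H\sum_j\int(\hat S_j-S_j)^2=O_{\PP}(1/n)$. The linear terms are $\int v_{m_n,q}(S_j)(\hat S_j-S_j)$. Here $v_{m_n,q}(S_j)\le HS_j$ is integrable, and it converges in $L^1$ to $v_{m^*,q}(S_j)$ uniformly in $q$. Donsker's theorem therefore gives $T_n^{1/2}(\hat\Delta_{m_n}-\Delta_{m_n})\leadsto\mathbb G$ in $C([q_*,1])$. The same Lipschitz bound gives $\hat\rho_{m_n}=O_{\PP}(1/n)$. It also shows that $\hat\psi_j$ converges uniformly to $x\mapsto\int_0^xv_{m^*,q}(S_j)$, and these limits form a compact set in the supremum norm. Hence $T_n^{1/2}\hat\omega_{m_n}\to\nu$ uniformly in probability. Altogether,
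\[
T_n^{1/2}(D_{m_n}-\Delta_{m^*})\leadsto t\dot\Delta+\mathbb G-z\nu\quad\text{in }C([q_*,1]).
\]
The function $\Delta_{m^*}$ is continuous and nonnegative, with zero set $\mathcal C$. So the minimum of $T_n^{1/2}D_{m_n}$ over $[q_*,1]$ converges weakly to $\min_{\mathcal C}(t\dot\Delta+\mathbb G-z\nu)$. This limit has the sign of $t-\max_{\mathcal C}\{(z\nu-\mathbb G)/\dot\Delta\}$. The rejection event at $m_n$ lies between $\{\hat m<m_n\}$ and $\{\hat m\le m_n\}$, which proves (i).

(ii) The equality follows from (i). For the inequality, fix $u>t\dot\Delta(q)/\nu(q)$ and let $\mathrm dG_j=(1+h_j)\,\mathrm dF_j$, where
\[
h_j=(-1)^j\frac{uT_n^{1/2}}{n_j\nu(q)}(\psi_{j,q}-E\psi_{j,q}).
\]
Since $\psi_{j,q}\le H\mu_j$, we have $h_j=O(n^{-1/2})$ uniformly, so $(G_1,G_2)\in\mathscr P(B)$ for large $n$. The survival functions change by $O(n^{-1/2}S_j)$. By the expansion above, the value of $\Delta_{m_n}(q)$ at $(G_1,G_2)$ is
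\[
T_n^{-1/2}\{t\dot\Delta(q)-u\nu(q)+o(1)\}<0 .
\]
The least degree of $(G_1,G_2)$ thus exceeds $m_n$, and the event $\tilde m\le m_n$ has probability at most $\alpha$ under that pair. The log likelihood ratio of $(G_1,G_2)$ to $(F_1,F_2)$ converges weakly to $N(-u^2/2,u^2)$ under the latter. By the Neyman--Pearson lemma, the upper limit of the probability of this event under $(F_1,F_2)$ is at most $\Phi(u-z)$. Let $u\downarrow t\dot\Delta(q)/\nu(q)$.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Aaberge, R., Havnes, T., and Mogstad, M. (2021). Ranking intersecting distribution functions. \emph{Journal of Applied Econometrics}, 36, 639--662.
\item Andreoli, F. (2018). Robust inference for inverse stochastic dominance. \emph{Journal of Business \& Economic Statistics}, 36, 146--159.
\item Arnold, S., Choe, Y. J., Scarsini, M., and Tsetlin, I. (2026). Betting on bets: Anytime-valid tests for stochastic dominance. arXiv:2604.21851.
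\item Austern, M. and Mackey, L. (2022). Efficient concentration with Gaussian approximation. arXiv:2208.09922.
\item Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Annals of Mathematical Statistics}, 27, 1115--1122.
\item Berger, R. L. (1982). Multiparameter hypothesis testing and acceptance sampling. \emph{Technometrics}, 24, 295--300.
\item Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. \emph{Comptes Rendus Math\'ematique}, 334, 495--500.
\item Brudnyi, Y. A. and Krugljak, N. Y. (1991). \emph{Interpolation Functors and Interpolation Spaces}, Vol.~I. North-Holland.
\item Chen, L. H. Y. and Shao, Q.-M. (2007). Normal approximation for nonlinear statistics using a concentration inequality approach. \emph{Bernoulli}, 13, 581--599.
\item Davidson, R. and Duclos, J.-Y. (2013). Testing for restricted stochastic dominance. \emph{Econometric Reviews}, 32, 84--125.
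\item Ingster, Y. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing under Gaussian Models}. Springer.
\item Jiang, H., Sun, Z., and Hu, S. (2023). A nonparametric test of $m$th-degree inverse stochastic dominance. arXiv:2306.12271.
\item Kaur, A., Prakasa Rao, B. L. S., and Singh, H. (1994). Testing for second-order stochastic dominance of two distributions. \emph{Econometric Theory}, 10, 849--866.
\item Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability}, 18, 1269--1283.
\item Muliere, P. and Scarsini, M. (1989). A note on stochastic dominance and inequality measures. \emph{Journal of Economic Theory}, 49, 314--323.
\item Ramdas, A. and Martinez-Taboada, D. (2026). Gaussian-efficient nonasymptotic confidence sets for unbounded means. arXiv:2610.42058.
\item Romano, J. P. and Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. \emph{Annals of Statistics}, 28, 756--778.
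\item Song, X. and Sun, Z. (2023). Almost dominance: Inference and application. arXiv:2312.02288.
\item Valiant, G. and Valiant, P. (2017). An automatic inequality prover and instance optimal identity testing. \emph{SIAM Journal on Computing}, 46, 429--455.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\end{list}

\end{document}
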